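# Limits of Capped Gaussian Process Thompson Sampling for Parallel Global Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Expensive black-box functions are often optimized in $T$ rounds of $Q$ simultaneous evaluations. Gaussian process Thompson sampling (GP-TS) suits this setting because each worker can maximize its own posterior sample. For noiseless observations and $Q=1$, Wang, Zheng, Wang and Ng showed that capping the samples (GP-CTS) removes a factor $\sqrt{\log N}$ from the simple regret and attains the minimax rate $N^{-\nu/d}$ over a Matérn RKHS ball, where $N=TQ$. We prove that this improvement does not extend to parallel evaluation. For every smoothness $\nu$ and dimension $d$, parallel GP-CTS has worst-case simple regret $\Omega((T\log Q+Q\,\mathrm{polylog}\,Q)^{-\nu/d})$. A matching upper bound for $Q=N^\beta$, $0<\beta<1/2$, shows that $Q$ workers then give a speedup of exactly order $\log Q$. In contrast, we prove that uncapped GP-TS keeps its sequential bound $O(N^{-\nu/d}\sqrt{\log N})$ with only $O(\log^3N)$ rounds. The cap therefore exchanges a logarithmic loss for a polynomial one. Finally, shrinking the samples toward the cap, without truncating them, attains the minimax rate with $O(\log^4N)$ rounds.

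## 1 Introduction

We study the maximization of a deterministic black-box function when several evaluations can run at once. The waiting time is then governed by the number of rounds $T$, while the budget is $N=TQ$ for $Q$ workers. An algorithm has *linear speedup* if it is as accurate, up to constants, as with $N$ sequential evaluations. GP-TS is a standard choice here because its workers need no coordination within a round [3, 4].

Wang et al. [1] recently analyzed sequential GP-TS for a fixed objective in a Matérn reproducing kernel Hilbert space (RKHS). They proved a simple regret bound of $O(N^{-\nu/d}\sqrt{\log N})$ and showed that it is tight for $\nu=5/2$ and $d=1$. They traced the logarithm to large positive sample deviations, which they call Gaussian overshoot. Their algorithm GP-CTS truncates each sample at an upper confidence envelope and attains the minimax rate of Bull [2], and they suggest controlling overshoot as a general principle for designing acquisition functions.

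The dependence of GP-CTS on the budget cannot be improved, but these guarantees use $N$ rounds. This leads to our question: *How far can the number of rounds be reduced for GP-TS and GP-CTS without losing their convergence rates?*

The two algorithms give opposite answers. A sample reaches the cap at any given point with constant probability, and when it does, no point with a lower envelope value can be selected. Each worker of GP-CTS therefore effectively scans the same ranked list of unexplored regions and stops after a geometric number of trials. A whole batch reaches only about $\log Q$ regions. Without truncation, overshoot lets lower-ranked regions win, and this spreads the batch.

We make three contributions.

1. **A lower bound for parallel GP-CTS.** For every $\nu>0$ and $d\ge1$, the worst-case regret is $\Omega((T\log Q+Q\log^\kappa Q)^{-\nu/d})$ for a constant $\kappa$. This covers the discrete and continuous implementations, every fixed sampling scale and cap, and every recommendation in the decision domain. At $T=Q=\sqrt N$, at least half of the minimax exponent is lost.
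2. **A matching upper bound.** When $T$ is at most polynomial in $Q$, the regret of parallel GP-CTS is $O((T\log Q)^{-\nu/d})$.
3. **Linear speedup without truncation.** Under the general kernel assumptions of [1], GP-TS retains its sequential bound whenever $T\ge C\log^3N$. A convex combination of the sample and the envelope also removes the factor $\sqrt{\log N}$ whenever $T\ge C\log^4N$.

### 1.1 Related Work

**Parallel Thompson sampling.** Kandasamy et al. [3] gave Bayesian regret bounds, and Chowdhury and Gopalan [6] gave frequentist bounds under noise. The closest work is by Takeno and Iwazaki [5]. Their noiseless bound for $\nu>1$ reads $\widetilde O(T^{-\min\{1,\nu/d\}})$ in our notation, which shows no gain from additional workers. Their Remark 4.7 asks whether the parallel bound can be tightened. Theorem 3 answers this for synchronous batches. Methods that coordinate the batch, such as [9, 10], are outside the scope of our lower bound.

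| Algorithm | Argument of [1], applied to one worker | This paper |
|---|---|---|
| GP-CTS | $O(N^{-(1-\beta)\nu/d})$ | $\Theta((N^{1-\beta}\log N)^{-\nu/d})$ |
| GP-TS | $O(N^{-(1-\beta)\nu/d}\sqrt{\log N})$ | $O(N^{-\nu/d}\sqrt{\log N})$ |
| GP-STS (Section 5) | not considered | $\Theta(N^{-\nu/d})$ |

*Table 1: Worst-case expected simple regret with $Q\asymp N^\beta$ workers, $0<\beta<1/2$.*

**Related algorithms and techniques.** Clipped Thompson samples appear in MOTS [8]. Independent randomization of a common acquisition function is used for batches in [11], and Thompson sampling with a mean bonus is studied for finitely many arms in [12]. Our modification is of the same kind.

We use the innovation count of Vazquez and Petit [7] in the form given in [1], and we hide a bump as in [2]. Lemma 4 adapts the covariance and splitting arguments from the lower bound of [1]. Lemma 6 is a quantitative form of the uniqueness of Gaussian maximizers [13], in the spirit of the isolation lemma [14].

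## 2 Background

Let $\mathcal X=[0,1]^d$. The decision domain $\mathcal D$ is either $\mathcal X$ (the *continuous implementation*) or a nonempty finite set $\mathcal G\subset\mathcal X$ (the *discrete implementation*). In round $t\le T$, the workers choose $x_{t,1},\dots,x_{t,Q}\in\mathcal D$ and then observe $f$ exactly at these points. With $f^*=\max_{\mathcal X}f$, the best-query regret is
$$r^{\rm best}=f^*-\max_{t,j}f(x_{t,j}).$$
Let $x^\dagger$ maximize $f$ on $\mathcal D$, and put $f^\dagger=f(x^\dagger)$ and $b_{\mathcal D}=f^*-f^\dagger$.

### 2.1 GP Posterior and Regularity Assumptions

Write $\|\cdot\|$ for the RKHS norm of a kernel $k$, $|\cdot|$ for the Euclidean norm, and $k_x=k(x,\cdot)$. For a finite set $X$, let $P_X$ project onto $W_X=\operatorname{span}\{k_x:x\in X\}$. The posterior mean, covariance and standard deviation are
$$\mu_X=P_Xf,\qquad c_X(x,x')=\langle(I-P_X)k_x,(I-P_X)k_{x'}\rangle,\qquad s_X(x)=\|(I-P_X)k_x\|.$$
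A subscript $t$ refers to the set $X_t$ of queries from the first $t$ rounds, with $X_0=\emptyset$.

**Assumption 1** (the assumptions of [1]).

- (a) $k(x,x)\le1$ and $\|f\|\le B$.
- (b) The Kolmogorov $n$-widths of $\{k_x:x\in\mathcal X\}$ are $O(n^{-\alpha})$ for some $\alpha>0$.
- (c) $\|k_x-k_{x'}\|\le L_k|x-x'|^\zeta$ for some $\zeta\in(0,1]$.

Part (a) gives $|f-\mu_X|\le Bs_X$. A Matérn kernel satisfies (b) and (c) with $\alpha=\nu/d$ and any fixed $0<\zeta<\min\{\nu,1\}$ [1, Proposition 1].

### 2.2 Parallel Thompson Sampling

Fix $v>0$ and $\overline B\ge B>0$. In round $t$, each worker independently draws a continuous path $Z\sim\mathcal{GP}(0,c_{t-1})$ and forms
$$G=\mu_{t-1}+vZ,\qquad U_{t-1}=\mu_{t-1}+\overline Bs_{t-1},\qquad H=\min\{G,U_{t-1}\}.$$
It queries a maximizer over $\mathcal D$ of $G$ in GP-TS, and of $H$ in GP-CTS. Note that $U_{t-1}\ge f$. We say that the sample is *capped at* $z$ if $vZ(z)\ge\overline Bs_{t-1}(z)$.

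All workers use the same tie-breaking rule. On $\mathcal X$, they take the lexicographically smallest maximizer. On $\mathcal G$, the rule is arbitrary and may use earlier rounds, the worker's own sample and private randomness.

Constants $c,C>0$ may depend on $k,d,B,\overline B,v$, but never on $T,Q,\mathcal D,f$ or the history.

### 2.3 Probabilistic Tools

For the analysis, order the $N$ steps $(t,j)$ lexicographically. The *innovation* of a query is the posterior standard deviation at that query given all earlier steps. Let $Z^{(t)}$ be an auxiliary continuous $\mathcal{GP}(0,c_t)$. Probabilities involving it are computed with the trajectory frozen. We use five standard facts. For Anderson's inequality and the Cameron–Martin formula, see [16].

**(T1) Innovation count** [1, Lemma 1]. In any sequence of queries, at most $(C_{\rm sep}/\tau)^{1/\alpha}$ innovations exceed $\tau$, where $C_{\rm sep}$ is a constant.

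**(T2) Envelope.** For $N\ge2$, let $\Gamma=\sup_x|Z^{(t)}(x)|/\max\{s_t(x),N^{-\alpha}\}$. The chaining bound [1, Lemma 7], with mesh of order $N^{-\alpha/\zeta}$, gives $\mathbb P(\Gamma>C\sqrt{\log(N/\delta)})\le\delta$ for $0<\delta<1$. Hence some $u_N=C\sqrt{\log N}$ satisfies $\mathbb E\Gamma\le u_N$ and $\mathbb P(\Gamma>u_N)\le1/N$.

**(T3) Anderson's inequality.** In law, $Z^{(t-1)}=Y+Z^{(t)}$ with independent summands, and $Z^{(t)}$ vanishes on $X_t$. For a closed symmetric convex set $\mathcal C$ of paths, $\mathbb P(Y+Z^{(t)}\in\mathcal C\mid Y)\le\mathbb P(Z^{(t)}\in\mathcal C)$.

**(T4) Cameron–Martin shifts.** For $g\perp W_t$, the density of $Z^{(t)}+g$ relative to $Z^{(t)}$ is $\exp(\|g\|\xi-\|g\|^2/2)$, with $\xi$ standard normal. The total variation distance is therefore at most $\|g\|$. By Cauchy–Schwarz, every measurable set $E$ also satisfies
$$\mathbb P(Z^{(t)}+g\in E)\ge e^{-\|g\|^2}\,\mathbb P(Z^{(t)}\in E)^2.$$

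**(T5) Conditional counting.** Let $O_1,\dots,O_N$ be adapted indicators with conditional success probabilities $p_n$. Then $\exp\sum_{i\le n}(p_i/2-O_i)$ is a supermartingale, so for $y>0$,
$$\mathbb P\Big(\sum p_n\ge y,\ \sum O_n\le y/4\Big)\le e^{-y/4}.$$

## 3 Simple Regret Upper Bound of Parallel GP-CTS

In Sections 3 and 4, $k$ is a fixed Matérn kernel with $k(x,x)\le1$, and $Q\ge2$. In this section, constants may also depend on a fixed exponent $\gamma\ge1$.

### 3.1 Two Key Lemmas

For $0<\tau\le1$, we measure the progress within a batch by
$$\beta_{t,j}=\mathbb P\big(|Z^{(t-1)}(x_{t,i})|\le\tau\text{ for all }i\le j\big),\qquad\beta_{t,0}=1.$$
The first lemma limits the total progress. The second shows that a batch with little progress keeps finding useful points. Both are proved in Appendix A.

**Lemma 1 (Small-ball budget).** Every trajectory satisfies $\prod_{t=1}^T\beta_{t,Q}\ge\exp(-C\tau^{-d/\nu})$.

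**Lemma 2 (Success or progress).** Let $Q\ge256$, $T\le Q^\gamma$ and $\tau\ge N^{-\nu/d}$. Suppose that $\beta_{t,j-1}\ge Q^{-1/4}$. Given the earlier steps, with probability at least $cQ^{-1/2}$, GP-CTS satisfies
$$f(x_{t,j})\ge f^\dagger-C\tau\qquad\text{or}\qquad\beta_{t,j}\le(1-Q^{-1/4})\beta_{t,j-1}.\tag{1}$$

### 3.2 Upper Bound for Both Implementations

**Theorem 1 (Logarithmic speedup).** If $T\le Q^\gamma$, then parallel GP-CTS satisfies, for every $\|f\|\le B$,
$$\mathbb E_f[r^{\rm best}]\le b_{\mathcal D}+C(T\log Q)^{-\nu/d}.$$

*Proof.* We may assume that $Q$ is large, since otherwise $T$ is bounded and $r^{\rm best}\le2B$ suffices. Put $\tau=A(T\log Q)^{-\nu/d}$, with a constant $A\ge1$ for which Lemma 1 gives $\prod_t\beta_{t,Q}\ge Q^{-T/8}$. At least $T/2$ rounds then have $\beta_{t,Q}\ge Q^{-1/4}$, so Lemma 2 applies to at least $N/2$ steps.

Let $O_n$ indicate that Lemma 2 applies at step $n$ and that (1) occurs. The conditional probabilities sum to at least $y=cTQ^{1/2}/2$.

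Suppose that no query satisfies the first alternative in (1). Each counted step then multiplies $\beta_{t,\cdot}$ by at most $1-Q^{-1/4}$, starting from a value of at least $Q^{-1/4}$. Hence
$$\sum O_n\le T(1+Q^{1/4}\log Q)\le y/4.$$
By (T5), this has probability at most $e^{-y/4}$. Thus $\mathbb E_f[r^{\rm best}]\le b_{\mathcal D}+C\tau+2Be^{-y/4}$, which proves the claim. ∎

## 4 Simple Regret Lower Bound of Parallel GP-CTS

We run GP-CTS on an almost flat objective and bound the volume within distance $h$ of its queries. A bump hidden in the remaining volume goes unnoticed. Two things must be shown. A batch typically visits only $O(\log Q)$ gaps of the current design, and the many workers that enter one gap do not fill it.

### 4.1 Hard Objectives and the Priority Order

Fix a smooth function $\psi$ supported in the open unit ball, with $0\le\psi\le1=\psi(0)$. For $0<h\le1$ and $y\in\mathcal X$, define
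$$f_y(x)=f_{\rm base}(x)+\Delta\,\psi\big(2(x-y)/h\big),\qquad\Delta=ch^\nu.\tag{2}$$
By (B.2), we may choose $c$ so that the bump has norm at most $B/2$. We require $\|f_{\rm base}\|\le\min\{B/2,\Delta/4\}$. Then $\|f_y\|\le B$, and every point at distance at least $h/2$ from $y$ has regret at least $\Delta/2$.

Let $\rho_X=\max_{x\in\mathcal X}\operatorname{dist}(x,X)$ be the fill distance, with $\rho_\emptyset=\infty$.

*Baseline.* For the continuous implementation, take $f_{\rm base}=0$. For the discrete implementation, a small generic baseline removes ties in the envelope. Indeed, for $X\subseteq\mathcal G$ and distinct $x,x'\in\mathcal G$,
$$U_X(x)-U_X(x')=\langle f_{\rm base},P_X(k_x-k_{x'})\rangle+\overline B\big(s_X(x)-s_X(x')\big).$$
There are finitely many such triples. Hence, for sufficiently small $\|f_{\rm base}\|$,
$$s_X(x)>s_X(x')\quad\Longrightarrow\quad U_X(x)>U_X(x').\tag{3}$$
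The Matérn kernel decreases strictly with distance, so $P_X(k_x-k_{x'})=0$ only if $X$ lies in the hyperplane bisecting $x$ and $x'$. This is impossible when $\rho_X<1/2$. By avoiding finitely many affine hyperplanes of the RKHS, we can therefore also make $U_X$ injective on $\mathcal G$ whenever $\rho_X<1/2$. Property (3) is immediate in the continuous case.

*Priority order.* Consider round $t$ of the run on $f_{\rm base}$. Write $x\succ x'$ if $U_{t-1}(x)>U_{t-1}(x')$, or if these values agree and $x$ is lexicographically smaller. Every nonempty compact subset of $\mathcal D$ has a greatest element for this order.

If a worker's sample is capped at $z\in\mathcal D$, its query $x$ satisfies
$$U_{t-1}(x)\ge H(x)\ge H(z)=U_{t-1}(z).$$
If equality holds throughout, then $z$ also maximizes $H$. Using (3), together with the lexicographic rule or injectivity, we obtain
$$\text{capped at }z\quad\Longrightarrow\quad s_{t-1}(x)\ge s_{t-1}(z),\ \text{ and }\ x\succeq z\text{ if }\rho_{t-1}<\tfrac12.\tag{4}$$

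### 4.2 Three Key Lemmas

The following lemmas hold for an arbitrary finite set $X\subset\mathcal X$, with $\rho=\rho_X$. No separation of $X$ is assumed, which matters because batches form tight clusters. We regard $k$ and $s_X$ as defined on $\mathbb R^d$. The proofs are in Appendix B.

**Lemma 3 (Local scale).** There are constants $c_0>0$ and $\bar\rho\in(0,1/2)$ such that, for $x\in\mathcal X$,
$$s_X(x)\ge c_0\min\{\operatorname{dist}(x,X),1\}^\nu,\qquad s_X(x)\le C\rho^\nu\Big(\frac{\operatorname{dist}(x,X)}{\rho}\Big)^\zeta\ \text{ if }\rho\le\bar\rho.$$

When $\rho\le\bar\rho$, call $z\in\mathcal X$ *high* if $s_X(z)\ge c_1\rho^\nu$, where $c_1=2^{-\nu-1}c_0$. By Lemma 3, high points satisfy $\operatorname{dist}(z,X)\ge c_2\rho$ for a constant $c_2\in(0,1]$.

**Lemma 4 (The cap is reached).** Let $\rho\le\bar\rho$, and let $z_1,\dots,z_n$ be high points at mutual distances at least $\rho$. A posterior sample is capped at none of them with probability at most $2e^{-cn}$.

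**Lemma 5 (The posterior variance has no flat parts).** There is $\theta\in(0,1]$, depending only on $k$ and $d$, with the following property. Let $\rho\le\bar\rho$, let $z$ be high, and let $a\in\mathbb R$, $\varepsilon>0$ and $0<h\le c_2\rho/4$. The $h$-neighborhood of
$$\{x:|x-z|\le c_2\rho/4,\ \ |s_X(x)^2-a|\le\varepsilon\rho^{2\nu}\}$$
has volume at most $C(\varepsilon+h/\rho)^\theta\rho^d$.

### 4.3 Lower Bound for Every Matérn Kernel

**Theorem 2 (Limit of the speedup).** Let $\kappa=2+2/\theta$. For every $T\ge1$, $Q\ge2$, decision domain $\mathcal D$ and rule that recommends a point $\widehat x\in\mathcal D$ after running parallel GP-CTS, there is an objective with $\|f\|\le B$ such that
$$\mathbb P_f\Big(f^*-f(\widehat x)\ge c\,(T\log Q+Q\log^\kappa Q)^{-\nu/d}\Big)\ge\frac12.$$
In particular, the bound applies to $r^{\rm best}$.

*Proof.* For large constants $C_*$ and $A$, with $A$ chosen last, set
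$$h^{-d}=A(T\log Q+Q\log^\kappa Q),\quad\Lambda=\log(1/h),\quad\varepsilon=\Lambda^{-2/\theta},\quad K=\lceil C_*\Lambda\rceil.$$
For large $A$, we have $h^{-d}\ge\max\{T,Q\}$ and $\varepsilon\le1/2$. If some $y\in\mathcal X$ has $\operatorname{dist}(y,\mathcal D)>h/2$, then $f_y$ proves the claim. We therefore assume that no such point exists.

Run the algorithm on $f_{\rm base}$. Let $\mathcal V_t$ be the set of points of $\mathcal X$ within distance $h$ of $X_t$. Steps 1–4 show that $\mathbb E\operatorname{vol}(\mathcal V_T)\le1/4$.

*Step 1. Phases and cells.* Call round $t$ *live* if $\rho_{t-1}>h$. Only live rounds can enlarge $\mathcal V_t$. For such a round, define
$$\sigma_{t-1}=\max_{\mathcal D}s_{t-1},\qquad E_t=\{x\in\mathcal D:s_{t-1}(x)\ge(1-\varepsilon)\sigma_{t-1}\}.$$
Some point of $\mathcal D$ is at distance at least $\rho_{t-1}/2$ from $X_{t-1}$. Lemma 3 gives
$$\sigma_{t-1}\ge c_0\min\{\rho_{t-1}/2,1\}^\nu\ge ch^\nu.\tag{5}$$
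If $\rho_{t-1}\le\bar\rho$, then all points of $E_t$ are high and $\sigma_{t-1}\le C\rho_{t-1}^\nu$.

A live round with $\rho_{t-1}\le\bar\rho$ belongs to *phase* $i$ if $2^{-i-1}<\rho_{t-1}\le2^{-i}$. There are at most $C\Lambda$ phases. The *cells* of phase $i$ are the closed dyadic subcubes of $\mathcal X$ of side $2^{-i-i_0}$, where $i_0$ is fixed with $\sqrt d\,2^{-i_0}\le c_2/8$. Their diameter is at most $c_2\rho_{t-1}/4$. Consequently,
$$\text{a cell that meets }E_t\text{ contains no point of }X_{t-1}.\tag{6}$$
A live round is *regular* if $\rho_{t-1}\le\bar\rho$ and $E_t$ meets at least $K$ cells. Otherwise it is *exceptional*. These labels are determined before the round.

*Step 2. Exceptional rounds are few.* Call a round *marked* if the first worker queries a maximizer of $s_{t-1}$ on $\mathcal D$. By (4), this has conditional probability at least $\Phi(-\overline B/v)$, where $\Phi$ is the standard normal distribution function. It suffices to bound the number of marked exceptional rounds along every trajectory.

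Those with $\rho_{t-1}>\bar\rho$ contain an innovation of at least $c$, by (5). There are at most $C$ of them, by (T1).

Group the others by their phase and by $\lfloor\log\sigma_{t-1}/\log(1-\varepsilon)\rfloor$. Both indices are nondecreasing in $t$, so (5) leaves at most $C\Lambda/\varepsilon$ groups. If $t_0$ is the first round of a group and $t$ is any round of that group, then
$$s_{t_0-1}(x_{t,1})\ge s_{t-1}(x_{t,1})=\sigma_{t-1}\ge(1-\varepsilon)\sigma_{t_0-1}.$$
Thus all these queries lie in $E_{t_0}$, which meets fewer than $K$ cells. By (6), no two share a cell. Each group therefore has fewer than $K$ rounds.

The expected number of exceptional rounds is at most $CK\Lambda/\varepsilon\le C\Lambda^\kappa$. They cover an expected volume of at most $CQh^d\Lambda^\kappa$.

*Step 3. Regular rounds use few cells.* In a regular round, list the cells meeting $E_t$ as $I_1,\dots,I_m$, where $m\ge K$. Let $z_n\in E_t$ be the greatest element of $\mathcal D\cap I_n$, and order the list so that $z_1\succeq\dots\succeq z_m$.

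If a sample is capped at one of $z_1,\dots,z_n$, then its query satisfies $x\succeq z_n$ and $x\in E_t$, by (4). Either $x=z_n$, or every cell containing $x$ precedes $I_n$. In both cases $x\in I_1\cup\dots\cup I_n$.

A ball of radius $\rho_{t-1}$ meets at most $C$ cells, so $z_1,\dots,z_n$ contain a $\rho_{t-1}$-separated subset of size at least $cn$. Lemma 4 gives, conditionally on earlier rounds,
$$\mathbb P\big(x_{t,j}\notin E_t\cap(I_1\cup\dots\cup I_n)\big)\le2e^{-cn},\qquad n\le m.\tag{7}$$
Choose $C_*$ so that $2h^{-2d}e^{-cK}\le h$. With probability at least $1-h$, every query of every regular round then lies in its set $E_t$.

Assign each query in $E_t$ to the first listed cell containing it, and call that cell *used*. By (7), the conditional expected number of used cells in a regular round is at most
$$\sum_{n\ge0}\min\{1,2Qe^{-cn}\}\le C\log Q.$$

*Step 4. Used cells are not filled.* Let $L\ge8/c_2$ be a constant. In phases with $2^{-i}\le Lh$, the $h$-neighborhood of a cell has volume at most $C(Lh)^d$. By Step 3, the used cells of these phases contribute an expected volume of at most $CL^dh^dT\log Q$.

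Now let $2^{-i}>Lh$, so that $h\le c_2\rho_{t-1}/4$. The queries assigned to one cell are high, lie within $c_2\rho_{t-1}/4$ of each other, and satisfy
$$|s_{t-1}(x)^2-\sigma_{t-1}^2|\le C\varepsilon\rho_{t-1}^{2\nu}.$$
By Lemma 5, they cover a volume of at most $C(\varepsilon+2^ih)^\theta2^{-id}$, however many there are. Phase $i$ has at most $C2^{id}$ cells, and each is used in at most one round, by (6). These phases therefore contribute at most
$$C\sum_{i\ge0:\,2^ih<1/L}\big(\varepsilon^\theta+(2^ih)^\theta\big)\le C(\Lambda^{-1}+L^{-\theta}).$$

Altogether, with $C$ independent of $L$ and $A$,
$$\mathbb E\operatorname{vol}(\mathcal V_T)\le h+C\big(Qh^d\Lambda^\kappa+L^dh^dT\log Q+\Lambda^{-1}+L^{-\theta}\big).$$
We have $h^dT\log Q\le1/A$. Since $(\log n)^\kappa/n$ is eventually decreasing and $h^{-d}\ge AQ\log^\kappa Q$, we also have $Qh^d\Lambda^\kappa\le C(\log A)^\kappa/A$. Choosing first $L$ and then $A$ large gives $\mathbb E\operatorname{vol}(\mathcal V_T)\le1/4$.

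*Step 5. Hiding the bump.* For large $A$, a ball of radius $h$ has volume at most $1/4$. By Fubini's theorem, there is a deterministic $y\in\mathcal X$ such that, with probability at least $1/2$, the baseline run satisfies $y\notin\mathcal V_T$ and $|\widehat x-y|>h$.

Couple the runs on $f_{\rm base}$ and $f_y$ through the same internal randomness. On this event, their queries, observations and recommendations coincide. The regret on $f_y$ is then at least $\Delta/2$. ∎

**Remark 1 (Role of the cap).** The capped samples enter the proof only through (4). On a finite decision set, the result holds even if ties are broken at random or by the uncapped sample. The loss comes from the fact that all workers rank the capped points by the same envelope.

## 5 GP-STS and Linear Speedup

Theorem 2 suggests reducing overshoot while keeping its variation between points. We do this by shrinking the sample toward the envelope. The analysis includes ordinary GP-TS as a special case.

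### 5.1 Algorithmic Details of GP-STS

For $0<\lambda\le1$, each worker of *Gaussian process shrunk Thompson sampling* (GP-STS) maximizes
$$F=(1-\lambda)U_{t-1}+\lambda G=\mu_{t-1}+as_{t-1}+wZ,\qquad a=(1-\lambda)\overline B,\quad w=\lambda v.$$
The choice $\lambda=1$ is GP-TS and does not require $\overline B$. Since $U_{t-1}\ge f$ and $f-\mu_{t-1}\le Bs_{t-1}$, conditionally on earlier rounds,
$$\mathbb P(F(x^\dagger)\ge f^\dagger)\ge\mathbb P(G(x^\dagger)\ge f^\dagger)\ge p:=\Phi(-B/v).\tag{8}$$

### 5.2 Theoretical Analysis

Here $k$ is any kernel satisfying Assumption 1. Put $\delta=p/12$, and assume that $N\ge1/\delta$ and $(\log N)^{-1/2}\le\lambda\le1$. Define
$$\tau=AN^{-\alpha},\qquad D_N=B+a+wu_N\le Cwu_N,$$
where the constant $A\ge1$ ensures $(C_{\rm sep}/\tau)^{1/\alpha}\le\delta N/16$.

Let $\pi_t$ be the conditional law of one query in round $t$. Call the round

- *exploiting* if $\pi_t\{x:f(x)\ge f^\dagger-2D_N\tau\}\ge\delta$;
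- *exploring* if $\pi_t\{x:s_t(x)>\tau\}\ge\delta$;
- *stalled* if it is neither.

The second condition uses the variance after the batch. It says that one more worker would still have had a constant chance of making a large innovation.

The next two lemmas, proved in Appendix C, show that stalled rounds are rare. Near-maximizers of a Gaussian process are strongly correlated. A stalled batch resolves the likely maximizers and hence also their close competitors, which lowers the sample maximum by a definite amount.

**Lemma 6 (Isolation of the maximizer).** Let $V$ be a centered Gaussian process with continuous paths on a compact metric space, let $m$ be a continuous function, and let $\epsilon,\varrho>0$. Consider the event that two indices $i,j$ with $\operatorname{Var}(V(i)-V(j))\ge\varrho^2$ both maximize $m+V$ to within $\epsilon$. Its probability is at most $4\pi\epsilon\,\mathbb E[\max V]/\varrho^2$.

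**Lemma 7 (Stalled rounds).** Every trajectory has at most $C\lambda^{-2}\log^3N$ stalled rounds.

**Theorem 3 (Linear speedup for both implementations).** Under Assumption 1, let $Q\ge1$, $N\ge3$ and $(\log N)^{-1/2}\le\lambda\le1$. If $T\ge C\lambda^{-2}\log^3N$, then parallel GP-STS satisfies
$$\mathbb P_f\Big(r^{\rm best}>b_{\mathcal D}+C\lambda\sqrt{\log N}\,N^{-\alpha}\Big)\le2e^{-cN}.$$

*Proof.* Choose $C$ so that the condition on $T$ implies $N\ge1/\delta$ and, by Lemma 7, that at most $T/2$ rounds are stalled. Then at least $T/4$ rounds are exploring, or at least $T/4$ are exploiting.

In an exploring round, every step has conditional probability at least $\delta$ of an innovation above $\tau$, because the standard deviation before that step dominates $s_t$. With $T/4$ such rounds, these probabilities sum to at least $\delta N/4$. By (T1), at most $\delta N/16$ such innovations occur. By (T5), this case has probability at most $e^{-\delta N/16}$.

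Now apply (T5) to the indicators of $f(x_{t,j})\ge f^\dagger-2D_N\tau$. The probability that $T/4$ rounds are exploiting while no such query occurs is also at most $e^{-\delta N/16}$. Finally, $D_N\tau\le C\lambda\sqrt{\log N}\,N^{-\alpha}$. ∎

**Corollary 1 (Matérn rates).** Use $\mathcal D=\mathcal X$, or finite sets with $\sup_{\|f\|\le B}b_{\mathcal D}=O(N^{-\nu/d})$. The worst-case expected best-query regret is

1. $O(N^{-\nu/d}\sqrt{\log N})$ for GP-TS, whenever $T\ge C\log^3N$;
2. $\Theta(N^{-\nu/d})$ for GP-STS with $\lambda=(\log N)^{-1/2}$, whenever $T\ge C\log^4N$;
3. $\Theta((N^{1-\beta}\log N)^{-\nu/d})$ for GP-CTS with $Q\asymp N^\beta$ and $0<\beta<1/2$, and $\widetilde\Omega(N^{-\beta\nu/d})$ for $1/2\le\beta<1$.

*Proof.* The first two upper bounds follow from Theorem 3 and $r^{\rm best}\le2B$. The lower bound in the second statement is the minimax bound $\Omega(N^{-\nu/d})$ for all strategies with $N$ evaluations [2, Theorem 1]. The third statement combines Theorems 1 and 2. ∎

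**Remark 2 (When the ranking reverses).** For $Q\le N^{1/3}$, Theorem 2 shows that GP-CTS exceeds the minimax rate by a factor of at least $c(Q/\log Q)^{\nu/d}$. In this range it is worse than GP-TS as soon as $Q/\log Q\gg(\log N)^{d/(2\nu)}$. For the one-dimensional Matérn-$5/2$ kernel, where [1] proves the cap beneficial at $Q=1$, this threshold is only $(\log N)^{1/5}$.

**Remark 3 (Coordinated designs).** Evaluating a regular grid and recommending the maximizer of the posterior mean attains the minimax rate in one round. Theorem 2 is therefore a limitation of the algorithm and not of the function class. Theorem 3 shows that independent posterior samples can achieve comparable rates without a prescribed design.

## 6 Conclusions

The guarantee of [1] for GP-TS survives a reduction from $N$ rounds to polylogarithmically many. The guarantee for GP-CTS does not: for every batch size $N^\beta$ with $0<\beta<1$, capping makes Thompson sampling polynomially slower. Shrinking the sample achieves both the minimax rate and linear speedup.

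Our bounds for GP-CTS match when $Q\log^{\kappa-1}Q\le T\le Q^\gamma$. We have not determined the exact rate outside this range, and the exponent $\kappa$ is not explicit. Asynchronous evaluation and arbitrary tie-breaking on the continuous domain also remain open.

## Appendix A. Proofs for Section 3

### A.1 Lemma 1: Small-Ball Budget

Let $\phi_t=\mathbb P(\|Z^{(t)}\|_\infty\le\tau)$, and decompose $Z^{(t-1)}=Y+Z^{(t)}$ as in (T3). At the queries of round $t$, we have $Y=Z^{(t-1)}$. Thus $\|Z^{(t-1)}\|_\infty\le\tau$ requires an event determined by $Y$ that has probability $\beta_{t,Q}$. Conditioning on $Y$ and using (T3) gives $\phi_{t-1}\le\beta_{t,Q}\phi_t$. Hence $\prod_t\beta_{t,Q}\ge\phi_0$.

The Matérn small-ball bound states that $\phi_0\ge\exp(-C\tau^{-d/\nu})$ [17, Lemma 3]. It transfers between fixed lengthscales by Anderson's inequality, since their spectral densities are comparable. ∎

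### A.2 Lemma 2: Success or Progress

Condition on the earlier steps and write $Z=Z^{(t-1)}$. Define
$$\mathcal C=\{|Z(x_{t,i})|\le\tau\text{ for }i<j\},\qquad S=\{x\in\mathcal D:\mathbb P(|Z(x)|>\tau\mid\mathcal C)\le Q^{-1/4}\}.$$
If $x_{t,j}\notin S$, the second alternative in (1) holds.

Borell's lemma [18] states that if a symmetric convex set has mass $b>1/2$ under a log-concave law, then the complement of its dilation by $L>1$ has mass at most $((1-b)/b)^{(L+1)/2}$. The law of $Z(x)$ given $\mathcal C$ is log-concave, as a marginal of a Gaussian restricted to a convex set. Since $Q\ge256$,
$$\mathbb P(|Z(x)|>L\tau\mid\mathcal C)\le Q^{-L/16},\qquad x\in S.$$

Posterior increments have no larger variance than prior increments. Dudley's entropy bound and Assumption 1(c) therefore give
$$\mathbb E\sup_{|x-x'|\le r}|Z(x)-Z(x')|\le Cr^{\zeta/2}.$$
For $r=N^{-C'}$ with a large constant $C'$, this supremum exceeds $\tau$ with probability at most $1/N$. The set $S$ contains an $r$-net of itself with at most $Q^C$ points, because $N\le Q^{\gamma+1}$. For a large constant $L$, a union bound under $\mathbb P(\cdot\mid\mathcal C)$ shows that $|Z|\le L\tau$ on the net with conditional probability at least $1/2$. Hence
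$$\mathbb P\big(|Z|\le(L+1)\tau\text{ on }S\big)\ge\tfrac12Q^{-1/4}-N^{-1}\ge\tfrac14Q^{-1/4}.$$
By symmetry, also requiring $Z(x^\dagger)\ge0$ retains at least half of this probability.

For the fresh sample of worker $j$, the process $(G-f)/v$ has the law of $Z+(\mu_{t-1}-f)/v$. The shift is orthogonal to $W_{t-1}$ and has norm at most $B/v$. By (T4), with probability at least $cQ^{-1/2}$,
$$G(x^\dagger)\ge f^\dagger,\qquad|G-f|\le v(L+1)\tau\ \text{ on }S.$$
On this event, $G(x_{t,j})\ge H(x_{t,j})\ge H(x^\dagger)\ge f^\dagger$. If $x_{t,j}\in S$, the first alternative in (1) follows. ∎

## Appendix B. Proofs for Section 4

### B.1 Preliminary Estimates

We work in the RKHS on $\mathbb R^d$ and write $k(x,y)=k(x-y)$. Restriction to $\mathcal X$ does not increase norms. The spectral density is comparable to $(1+|\omega|^2)^{-m}$ with $m=\nu+d/2$, so the norm is equivalent to that of $H^m(\mathbb R^d)$ [15, Chapter 10].

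*Scaling.* For $0<r\le1$, we have $(1+|\omega|^2)^m\le r^{-2m}(1+r^2|\omega|^2)^{\lceil m\rceil}$. Plancherel's identity gives
$$\|\partial^\gamma\varphi\|_{L^2}\le Mr^{d/2-|\gamma|}\text{ for all }|\gamma|\le\lceil m\rceil\quad\Longrightarrow\quad\|\varphi\|\le CMr^{-\nu}.\tag{B.1}$$
In particular, if the open balls of radius $r$ around the points $z_i$ are disjoint, then
$$\Big\|\sum_ia_i\psi\big((\cdot-z_i)/r\big)\Big\|\le Cr^{-\nu}|a|.\tag{B.2}$$

*Kernel derivatives.* With lengthscale $\ell$, the Matérn kernel has the representation
$$k(w)=\frac{k(0)}{\Gamma(\nu)}\int_0^\infty t^{\nu-1}e^{-t}\exp\Big(-\frac{\nu\sum_jw_j^2}{2\ell^2t}\Big)\,dt.$$
On the complex cone $|\operatorname{Im}w|<|\operatorname{Re}w|/2$, we have $\operatorname{Re}\sum_jw_j^2\ge\frac35|w|^2$. The integral is therefore holomorphic there. A derivative $\partial^\beta$ of its last factor is bounded by $C_\beta t^{-|\beta|/2}e^{-c|w|^2/t}$. Integration gives, on this cone,
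$$|\partial^\beta k(w)|\le C_\beta|w|^{2\nu-|\beta|},\qquad|\beta|>2\nu.\tag{B.3}$$

*Local polynomial interpolation.* We use a standard construction; compare [15, Chapter 3]. Fix an integer $q\ge2\nu+d$ and a unisolvent set in $[0,1]^d$ for polynomials of total degree at most $q$. Choose $\eta_0>0$ so that moving its points by at most $\eta_0$ keeps the Vandermonde determinant bounded away from zero. Set $\bar\rho=\min\{\eta_0,1/4\}$.

Let $\rho\le\bar\rho$ and $z\in\mathcal X$. Scale this configuration into a subcube of $\mathcal X$ of side $\rho/\eta_0$ containing $z$, and move each point to a nearest point of $X$. This produces unisolvent nodes $y_i\in X$ within $R\rho$ of $z$, where $R\ge1$ is a constant. For their Lagrange polynomials $p_i$, the coefficients of $p_i(z+\rho\,\cdot)$ are uniformly bounded. Define
$$e_x=k_x-\sum_ip_i(x)k_{y_i},\qquad\text{so that}\qquad s_X(x)=\|(I-P_X)e_x\|.$$
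For $x,x'$ within $R\rho$ of $z$, we claim that
$$\|e_x-e_{x'}\|\le C\rho^\nu(|x-x'|/\rho)^\zeta,\qquad\|e_x\|\le C\rho^\nu.\tag{B.4}$$

Let $\mathcal E_\omega(x)$ be the polynomial interpolation error of $x\mapsto\exp(\mathrm i\omega\cdot x)$. Then
$$|\mathcal E_\omega(x)-\mathcal E_\omega(x')|\le C(|x-x'|/\rho)^\zeta\min\{(\rho|\omega|)^{q+1},(\rho|\omega|)^\zeta\}.$$
For $\rho|\omega|\le1$, this follows by subtracting the Taylor polynomial at $z$, which interpolation reproduces. For $\rho|\omega|>1$, it follows from $|e^{\mathrm iu}-1|\le2|u|^\zeta$ and $|\nabla p_i|\le C/\rho$.

The squared norm of $e_x-e_{x'}$ is the integral of $|\mathcal E_\omega(x)-\mathcal E_\omega(x')|^2$ against the spectral density, which is at most $C|\omega|^{-2\nu-d}$. Since $\zeta<\nu<q+1$, this proves the first bound in (B.4). The second follows from $e_{y_1}=0$.

### B.2 Lemma 3: Local Scale

Let $r=\min\{\operatorname{dist}(x,X),1\}$, which we may assume positive. The function $g=\psi((\cdot-x)/r)$ vanishes on $X$. Thus
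$$1=g(x)=\langle g,(I-P_X)k_x\rangle\le Cr^{-\nu}s_X(x)$$
by (B.2), which gives the lower bound.

For the upper bound, take $z=x$ in Appendix B.1 and let $x'$ be a nearest point of $X$. Since $e_{x'}\in W_X$, we have $s_X(x)\le\|e_x-e_{x'}\|$. Now apply (B.4). ∎

### B.3 Lemma 4: The Cap Is Reached

Let $\Sigma$ be the covariance matrix of $V_i=\rho^{-\nu}Z(z_i)$. We first show that
$$c'I\preceq\Sigma\preceq C'I.\tag{B.5}$$
For $a\in\mathbb R^n$, let $g$ be the sum in (B.2) with $r=c_2\rho/2$. It vanishes on $X$, and $g(z_i)=a_i$. Therefore
$$|a|^2=\Big\langle g,\sum_ia_i(I-P_X)k_{z_i}\Big\rangle\le C|a|\,(a^\top\Sigma a)^{1/2},$$
which gives the lower bound.

For the upper bound, let $e^i$ be the element $e_{z_i}$ constructed with center $z_i$. Then $a^\top\Sigma a\le\rho^{-2\nu}\|\sum_ia_ie^i\|^2$. The inner product $\langle e^i,e^j\rangle$ is the polynomial interpolation error of $e^j$ at $z_i$. Moreover, $e^j$ is a bounded combination of kernel translates centered within $R\rho$ of $z_j$.

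If $|z_i-z_j|\ge4R\rho$, Taylor's theorem and (B.3) bound this error by $C\rho^{q+1}|z_i-z_j|^{2\nu-q-1}$. Otherwise, (B.4) bounds it by $C\rho^{2\nu}$. In both cases,
$$|\langle e^i,e^j\rangle|\le C\rho^{2\nu}(1+|z_i-z_j|/\rho)^{-d-1}.$$
By separation, the row sums are at most $C\rho^{2\nu}$. This proves (B.5).

As in [1, Proposition 8], write $V=\sqrt{c'}\,\xi+Y$ in law, with $\xi$ standard Gaussian, $Y$ an independent centered Gaussian vector, and $\operatorname{Cov}(Y)\preceq C'I$. Since $\mathbb E\exp(|Y|^2/(4C'))\le2^{n/2}$, we have $|Y|^2\le4C'n$ except with probability $e^{-n/2}$. On this event, at least $n/2$ coordinates satisfy $Y_i\ge-\sqrt{8C'}$.

Given $Y$, each of these coordinates independently satisfies $V_i\ge\overline B\sqrt{C'}/v$ with probability at least $c$. That inequality implies capping at $z_i$, because $s_X(z_i)\le\sqrt{C'}\rho^\nu$. The probability of no capping is thus at most $e^{-n/2}+(1-c)^{n/2}$. ∎

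### B.4 Lemma 5: The Posterior Variance Has No Flat Parts

Put $r=\operatorname{dist}(z,X)\in[c_2\rho,\rho]$ and
$$F(y)=\rho^{-2\nu}s_X(z+ry)^2.$$
We show that $F$ belongs to a fixed compact family of nonconstant analytic functions.

*Step 1. Oscillation.* Move from $z$ toward a nearest observation, stopping at distance $\eta r$ from it. By Lemma 3, for a small constant $\eta\le1/2$, the standard deviation there is at most $c_1\rho^\nu/2$. Since $z$ is high, $F$ has oscillation at least $3c_1^2/4$ on the real ball $\mathcal B=\{|y|\le1-\eta\}$.

*Step 2. A bounded holomorphic extension.* Consider the convex domain
$$\Omega=\{y\in\mathbb C^d:|\operatorname{Re}y|<1-\eta/2,\ |\operatorname{Im}y|<\eta/8\}.$$
If $x\in z+r\Omega$ and $y\in\mathbb R^d$ satisfies $|y-z|\ge(1-\eta/4)r$, then $x-y$ lies in the cone of (B.3), and $|x-y|\ge\eta|y-z|/4$. This includes every $y\in X$.

For $g=\sum_{y\in X}\lambda_yk_y$ with $\|g\|=1$, the following functions are therefore holomorphic on $z+r\Omega$:
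$$A(x)=k(0)-2\sum_ip_i(x)k(x-y_i)+\sum_{i,j}p_i(x)p_j(x)k(y_i-y_j),$$
$$b_g(x)=g(x)-\sum_ip_i(x)g(y_i).$$
At real points they equal $\|e_x\|^2$ and $\langle g,e_x\rangle$. By (B.4), they are bounded there by $C\rho^{2\nu}$ and $C\rho^\nu$, respectively.

We next bound their high derivatives on $z+r\Omega$. A derivative of order $2q+1$ annihilates the polynomial terms of $A$ and places at least $q+1$ derivatives on $k$ in the remaining terms. By (B.3),
$$|\partial^\beta A|\le C\rho^{2\nu-|\beta|},\qquad|\beta|=2q+1.$$

For $b_g$, fix a smooth cutoff $\chi$ that vanishes on $\{|y|\le1-\eta/4\}$ and equals one on $\{|y|\ge1\}$. For $|\beta|=q+1$, define the function of a real variable $y\in\mathbb R^d$
$$\varphi(y)=\chi\big((y-z)/r\big)\,(\partial^\beta k)(x-y).$$
It vanishes for $|y-z|\le r/2$, and (B.3) gives $|\partial^\gamma\varphi(y)|\le C_\gamma r^{-|\gamma|}|y-z|^{2\nu-q-1}$. Hence (B.1) applies to its real and imaginary parts with $M=Cr^{2\nu-q-1}$. The reproducing property yields
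$$|\partial^\beta b_g(x)|=\Big|\sum_{y\in X}\lambda_y\varphi(y)\Big|\le\|\operatorname{Re}\varphi\|+\|\operatorname{Im}\varphi\|\le C\rho^{\nu-|\beta|}.$$
This bound does not involve the coefficients $\lambda_y$, which may be large for clustered designs.

After rescaling to $\Omega$, Taylor's theorem expresses $\rho^{-2\nu}A$ and $\rho^{-\nu}b_g$ as polynomials of degree at most $2q$ plus uniformly bounded remainders. These polynomials are bounded on $\mathcal B$, and hence on $\Omega$ by equivalence of norms in finite dimension. Thus $|A|\le C\rho^{2\nu}$ and $|b_g|\le C\rho^\nu$ throughout $z+r\Omega$.

For an orthonormal basis $(g_j)$ of $W_X$, we have $s_X^2=A-\sum_jb_{g_j}^2$ at real points. Linearity in $g$ gives $\sum_j|b_{g_j}(x)|^2\le2\sup_{\|g\|=1}|b_g(x)|^2$. Consequently, $F$ extends holomorphically to $\Omega$ with $|F|\le C$.

*Step 3. Level sets.* Let $\mathcal F$ be the family of holomorphic functions on $\Omega$ that are bounded by this constant, are real at real points, and have oscillation at least $3c_1^2/4$ on $\mathcal B$. By Montel's theorem, $\mathcal F$ is compact under locally uniform convergence.

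For each $(F_0,y_0)\in\mathcal F\times\mathcal B$, some real directional derivative of $F_0$, of some order $n\ge1$, is nonzero at $y_0$. The same derivative stays bounded away from zero on a ball around $y_0$ for all $F$ near $F_0$.

The one-dimensional sublevel estimate [19] states that $|\phi^{(n)}|\ge b>0$ on an interval implies that $\{|\phi|\le\varepsilon\}$ has length at most $C_n(\varepsilon/b)^{1/n}$. Apply it along the chosen direction, use Fubini's theorem, and take a finite subcover of $\mathcal F\times\mathcal B$. This gives $\theta\in(0,1]$ such that
$$\operatorname{vol}\{y\in\mathcal B:|F(y)-a'|\le\varepsilon\}\le C\varepsilon^\theta\qquad(F\in\mathcal F,\ a'\in\mathbb R,\ \varepsilon>0).$$

Cauchy's estimates also give $|\nabla F|\le C$ on $\mathcal B$. The neighborhood in Lemma 5 lies in $z+r\mathcal B$, and its rescaled points satisfy $|F-a\rho^{-2\nu}|\le\varepsilon+Ch/\rho$. The lemma follows. ∎

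## Appendix C. Proofs for Section 5

### C.1 Lemma 6: Isolation of the Maximizer

Let $V'$ be an independent copy of $V$, and put $\eta=2\sqrt{2\pi}\,\epsilon/\varrho$. Define
$$D=\max(m+V+\eta V')-\max(m+V).$$
Since $V+\eta V'$ has the law of $\sqrt{1+\eta^2}\,V$, we have $\mathbb ED\le\frac12\eta^2\,\mathbb E\max V$.

Evaluation at a maximizer of $m+V$ shows that $\mathbb E[D\mid V]\ge0$ always. On the event in the lemma, evaluation at $i$ and $j$ gives
$$\mathbb E[D\mid V]\ge-\epsilon+\eta\,\mathbb E\big[\max\{V'(i),V'(j)\}\mid V\big]\ge-\epsilon+\frac{\eta\varrho}{\sqrt{2\pi}}=\epsilon.$$
Markov's inequality proves the claim. ∎

### C.2 Lemma 7: Stalled Rounds

Freeze the whole trajectory. All probabilities below concern auxiliary samples.

*Step 1. Fixing the mean.* The sequence $\|\mu_t\|^2$ is nondecreasing and at most $B^2$. Divide the rounds into epochs according to $\lfloor\|\mu_{t-1}\|^2/(\delta w)^2\rfloor$. There are at most $C\lambda^{-2}$ epochs.

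Fix an epoch with last round $t'$, and put $g=\mu_{t'-1}$. Since the projections are nested, every round $t$ of this epoch satisfies
$$g-\mu_{t-1}\perp W_{t-1},\qquad\|g-\mu_{t-1}\|\le\delta w,\qquad|g-f|\le Bs_{t-1}.\tag{C.1}$$
It suffices to show that the epoch has at most $C\log^3N$ stalled rounds.

*Step 2. A monotone potential.* Let $\mathcal S=\{2^i\tau:i\ge1\}\cap(0,2]$ and $J=1+|\mathcal S|\le C\log N$. Let $\phi(y)=\min\{\max\{y,0\},1\}$. With $\sup\emptyset=-\infty$, define
$$M_t^\sigma=\sup_{x\in\mathcal D:\,s_t(x)>\sigma}\big(g+as_t+w|Z^{(t)}|\big)(x)-f^\dagger,\qquad\Psi_t=\sum_{\sigma\in\mathcal S}\mathbb E\,\phi\Big(\frac{M_t^\sigma}{2D_N\sigma}\Big)\in[0,J].$$
Let $\widetilde M^\sigma$ be defined like $M_{t-1}^\sigma$, but with the supremum restricted to $\{s_t>\sigma\}$. Then $\widetilde M^\sigma\le M_{t-1}^\sigma$ pathwise.

The event $\{\widetilde M^\sigma\le y\}$ is a closed symmetric convex condition on the path. By (T3) and $s_t\le s_{t-1}$, the variable $M_t^\sigma$ is stochastically smaller than $\widetilde M^\sigma$. Hence
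$$\Psi_{t-1}-\Psi_t\ge\mathbb E\sum_{\sigma\in\mathcal S}\Big[\phi\Big(\frac{M_{t-1}^\sigma}{2D_N\sigma}\Big)-\phi\Big(\frac{\widetilde M^\sigma}{2D_N\sigma}\Big)\Big],\tag{C.2}$$
and every summand is nonnegative.

*Step 3. The maximizer in a stalled round.* Let $t$ be stalled, and write $Z=Z^{(t-1)}$. Call an acquisition path $F$, together with its selected maximizer $x$, *bad* if
$$F(x)\ge f^\dagger\quad\text{and}\quad\big(s_{t-1}(x)\le2\tau\ \text{ or }\ s_t(x)>\tau\big).$$
For the actual acquisition function, the conditions $F(x)\ge f^\dagger$, $s_{t-1}(x)\le2\tau$ and $\Gamma\le u_N$ imply $f(x)\ge f^\dagger-2D_N\tau$. Since the round is stalled, (T2) shows that a fresh path is bad with probability at most $2\delta+1/N\le3\delta$.

By (C.1) and (T4), each of the paths $F^\pm=g+as_{t-1}\pm wZ$ has law within total variation $\delta$ of that of $F$. Apply the same selection rule to both. Each is bad with probability at most $4\delta$, and $F^+(x^\dagger)\ge f^\dagger$ with probability at least $p-\delta$, by (8).

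Let $x_\circ$ be the selected point of the path with the larger maximum, and put $M=\max_{\mathcal D}(g+as_{t-1}+w|Z|)-f^\dagger$. With probability at least $p-10\delta=2\delta$,
$$M\ge0,\qquad s_{t-1}(x_\circ)>2\tau,\qquad s_t(x_\circ)\le\tau,\qquad\Gamma\le u_N.\tag{C.3}$$

*Step 4. Isolation at every scale.* For $r\in\mathcal S$, consider the indices $(x,\pm)$ with $x\in\mathcal D$ and $s_{t-1}(x)\le r$, carrying the values $F^\pm(x)-f^\dagger$. Add one index $o$ with deterministic value zero. By (T2), the centered part of this process has expected maximum at most $wu_Nr$.

Set $\vartheta=\delta/(256\pi u_NJ)$. Apply Lemma 6 with $\epsilon=\vartheta wr$ and $\varrho=wr/8$, and take a union bound over $r$. With probability at least $1-\delta$, the following holds at every scale: no two indices at canonical distance at least $wr/8$ are both within $\vartheta wr$ of the maximum at that scale. Here the canonical distance is the standard deviation of the difference.

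This event and (C.3) hold together with probability at least $\delta$. We work on their intersection.

*Step 5. Decrease of the potential.* Choose $\sigma\in\mathcal S$ with $\sigma<s_{t-1}(x_\circ)\le2\sigma$. Then $M_{t-1}^\sigma=M$. Comparison with $o$ at scale $2\sigma$ gives the first inequality below, and (C.1) with $\Gamma\le u_N$ gives the second:
$$2\vartheta w\sigma\le M\le2D_N\sigma.\tag{C.4}$$

Let $x\in\mathcal D$ satisfy $s_t(x)>\sigma$, and let $r\in\mathcal S$ be minimal with $r\ge\max\{2\sigma,s_{t-1}(x)\}$. Projections are contractions, so for any signs the canonical distance between $x$ and $x_\circ$ is at least
$$w\max\{s_t(x)-s_t(x_\circ),\ s_{t-1}(x)-s_{t-1}(x_\circ)\}.$$
If $r\le4\sigma$, the first entry is at least $\sigma-\tau\ge\sigma/2\ge r/8$. If $r\ge8\sigma$, the second is at least $r/2-2\sigma\ge r/4$.

By Step 4, both values at $x$ are at most $M-\vartheta wr$. Therefore $\widetilde M^\sigma\le M-2\vartheta w\sigma$. Together with (C.4), this makes one summand in (C.2) at least $\vartheta w/D_N$.

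Every stalled round of the epoch thus decreases $\Psi$ by at least
$$\frac{\delta\vartheta w}{D_N}\ge\frac{c}{Ju_N^2}.$$
Since $\Psi$ is nonincreasing and lies in $[0,J]$, the epoch has at most $CJ^2u_N^2\le C\log^3N$ stalled rounds. ∎
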